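# Monte Carlo training with precise energy comparisons solves the $n$-parity problem in polynomially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the annealing stochastic approximation Monte Carlo (ASAMC) algorithm with single-weight Gaussian moves. The task is to train a network of $M$ hyperbolic tangent hidden units on the parity of an unknown set of two or more of its $n$ input bits. We assume that $M$ is polynomial in $n$, that the initial weights and step sizes are suitably small, and that the mean energy is resolved to a suitable multiple of $n$ bits. For the squared-error energy, the output weights start exponentially small. Under these conditions, $O(Mn^5)$ iterations, each a pass over the $2^n$ patterns, suffice with probability tending to one: $O(n^2)$ units classify every pattern correctly, and $n^6$ units also bring the energy below $e^{-n}$. From the same start, back-propagation with non-increasing energy and learning rates up to $2^n$ needs exponentially many iterations to reach that energy on the parity of all $n$ bits, even in exact arithmetic. For parities of at most $K$ bits, the classification result also holds for $n^{O(K)}$ noisy random samples.

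**Keywords** Back-propagation · Energy landscape · Multiple layer perceptron · Parity problem · Simulated annealing · Space annealing

## 1 Introduction

The parity problem has served as a test of training algorithms since the early days of multiple-layer perceptrons (MLPs; Rumelhart et al. 1986). Code the input bits as $z\in\{-1,1\}^n$, and let $z_0=1$ be the bias input. For connection weights $\boldsymbol x=(\alpha,\beta)$, consider the MLP

$$\hat f(z|\boldsymbol x)=\frac1{1+e^{-F(z)}},\qquad F(z)=\sum_{i=1}^M\alpha_i\tanh\Big(\sum_{j=0}^n\beta_{ij}z_j\Big). \tag{1}$$

It has $d=M(n+2)$ weights, with no shortcut connections and no output bias. The function to be learned is $\chi(z)=\prod_{j\in S}z_j$, where $S\subseteq\{1,\dots,n\}$ is unknown and $|S|\ge2$. For training patterns $z^{(r)}$ with labels $y_r\in\{-1,1\}$, the energy is

$$U(\boldsymbol x)=\sum_{r=1}^N\Big(\hat f(z^{(r)}|\boldsymbol x)-\frac{1+y_r}2\Big)^2. \tag{2}$$

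A pattern is classified correctly if $\chi(z)F(z)>0$. The *complete table* consists of all $N=2^n$ patterns with their true labels. The classical $n$-parity problem is the complete table with $|S|=n$.

Gradient-based algorithms find this problem hard. Tesauro and Janssens (1988) observed training times growing roughly as $4^n$. Lower bounds for descent with noisy or imprecise gradients were proved by Shalev-Shwartz et al. (2017), Abbe and Sandon (2018), and Shoshani and Shamir (2025). The common reason is that a typical hidden unit has an exponentially small correlation with a parity of many bits, so that training starts on a plateau.

The known positive results need additional structure. Barak et al. (2022) and Kou et al. (2024) treat small sets $S$, with a width exponential in $|S|$. Abbe and Boix-Adserà (2022) and Abbe et al. (2025) treat $|S|=n-O(1)$, using initial weights $\pm1$ that are already well correlated with the target. Daniely and Malach (2020) use a non-uniform input distribution. Abbe and Sandon (2020) and Abbe et al. (2021) cover all parities, using networks designed to emulate another learning algorithm.

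Liang (2007) proposed the gradient-free ASAMC algorithm for MLP training. It solved the 8-parity problem in 19 of 20 runs, while the BFGS algorithm solved it in none. The accompanying theory concerns a fixed energy function as the number of iterations tends to infinity. It leaves open whether Monte Carlo training can remain efficient as the problem grows.

In this paper we show that it can. Suppose that the width is polynomial, that the initial weights and step sizes are as in Sect. 2.2, and that the space annealing margin is small enough. Then ASAMC learns $\chi$ in $O(Mn^5)$ energy evaluations, whatever the set $S$. To our knowledge, this is the first polynomial iteration bound covering all sizes $2\le|S|\le n$ for an ordinary MLP of polynomial width, with uniform inputs and independent random initial weights.

The reason is a property of the plateau. It contains a channel leading from the origin to hidden units whose correlation with $\chi$ is at least of order $|S|^{-1/2}$. Throughout the channel, enlarging a relevant weight increases the absolute correlation, and enlarging an irrelevant weight decreases it. The slopes may be exponentially small, but an algorithm that compares energies needs only their signs.

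Section 2 gives the algorithm and the results, and Sect. 3 illustrates the mechanism. Section 4 makes the comparison with other algorithms. Sections 5 and 6 contain a discussion and the conclusion. The theorems are stated formally and proved in the Appendix.

## 2 ASAMC with single-weight moves

### 2.1 The acceptance rule

Let the sample space be $[-B_{\mathcal X},B_{\mathcal X}]^d$, for any $B_{\mathcal X}\ge1$. ASAMC divides it into energy bands of equal width $h$. Let $J(\boldsymbol x)$ be the band of $\boldsymbol x$, and let $U^{(t)}_{\min}$ be the lowest energy found by iteration $t$. For a margin $\Delta\ge0$, the annealed space $\mathcal X^{(t)}$ consists of the bands up to the one containing the value $U^{(t)}_{\min}+\Delta$.

A symmetric proposal $\boldsymbol x'$ is rejected if it lies outside $\mathcal X^{(t)}$. Otherwise it is accepted with probability

$$\min\Big\{1,\ \exp\Big(\theta_{t,J(\boldsymbol x_t)}-\theta_{t,J(\boldsymbol x')}+\frac{U(\boldsymbol x_t)-U(\boldsymbol x')}\tau\Big)\Big\}.$$

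We take $\theta_0=0$ and a uniform desired sampling distribution, as in Liang (2007). Up to a common additive constant, $\theta_t$ is then updated by adding a positive gain factor to the entry of the current band. Only visited bands need to be stored. The temperature $\tau>0$ and the gain factors are arbitrary.

We say that an acceptance rule has *resolution* $\delta$ if it accepts every proposal in the sample space that lowers the energy by more than $\delta$, and rejects every proposal that raises it by more than $\delta$. Its other decisions are unrestricted.

ASAMC has resolution $\Delta+2h$. To see this, note that $\boldsymbol x_t\in\mathcal X^{(t)}$, that $U(\boldsymbol x_t)\ge U^{(t)}_{\min}$, and that $U\le U^{(t)}_{\min}+\Delta+h$ on $\mathcal X^{(t)}$. A rise of more than $\Delta+2h$ therefore leaves $\mathcal X^{(t)}$. A fall of more than $\Delta+2h$ ends below $U^{(t)}_{\min}-h$, in an unvisited band. Such a band has the smallest entry of $\theta_t$, so the proposal is accepted.

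### 2.2 Training on the parity problem

Let $K\le n$ be a known upper bound on $|S|$. The choice $K=n$ is always allowed. Suppose that $M\le n^q$ for a fixed $q\ge1$, and set

$$\eta=\frac{10^{-4}}n,\quad \sigma=n^{-4},\quad \Lambda=\min\{n,K\log n\},\quad a_0=e^{-C_0\Lambda},\quad t_1=\Big\lfloor\frac{2Bd}\sigma\Big\rfloor,\quad t_2=t_1+d .$$

Here $B\le1/2$ is the absolute constant of Theorem 7.1, and $C_0$ is a sufficiently large constant depending only on $q$. Thus $t_2=O(Mn^5)$. The output weights have a scale $a$, and for the energy (2) we take $a=a_0$.

*Training procedure:*

(a) Draw all $\beta_{ij}$ and all $\alpha_i/a$ independently and uniformly from $[-\eta/4,\eta/4]$.

(b) For $t=1,\dots,t_1$, choose one of the $d$ weights uniformly, propose to add a centered Gaussian variable to it, and apply the acceptance rule. The standard deviation is $\sigma$ for $\beta_{ij}$ and $a\sigma$ for $\alpha_i$.

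(c) For $t=t_1+1,\dots,t_2$, continue with the standard deviation for $\alpha_i$ raised to $\sigma'=n^{7/4}/M$.

These are the type I moves of Liang (2007), with a separate step size for each layer. We make two assumptions.

(A$_1$) The training set is either the complete table, or consists of $N\ge a_0^{-2}$ independent uniform patterns whose labels are flipped independently with probability $p\le1/4$.

(A$_2$) The acceptance rule has resolution $\delta\le Na_0^2$.

Under these assumptions, Theorem 7.2 gives an absolute constant $c_2>0$ such that

$$P\{\boldsymbol x_{t_1}\text{ misclassifies at least one of the }2^n\text{ patterns}\}\le2^{|S|}e^{-c_2M/|S|}+o(1).$$

Hence $O(n^2)$ hidden units give a perfect classifier with probability tending to one. The theorem also shows that $O(n)$ units give any fixed positive expected error rate. For the complete table with $K=n$ and $M\ge n^6$, Theorem 7.3 adds that

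$$P\Big\{\min_{t\le t_2}U(\boldsymbol x_t)<e^{-n}\Big\}\to1 .$$

This meets the stopping criterion $U<0.2$ of Liang (2007).

The parameters call for three comments.

- **Margin.** For ASAMC, (A$_2$) holds if $\Delta+2h\le Na_0^2$. Liang's values $\Delta=5$ and $h=0.2$ qualify when $N\ge6a_0^{-2}$. This includes the complete table when $K$ is at most a small multiple of $n/\log n$. For the complete table with $K=n$, our margin is a fixed negative power of $N$.
- **Output scale.** The small value of $a$ suppresses the interaction between hidden units caused by the curvature of the squared error. For the hinge energy $U=\sum_r\max\{0,1-y_rF(z^{(r)})\}$, Theorem 7.2 holds with the ordinary scale $a=1/M$.
- **Cost.** An iteration takes one pass over the training set. For the complete table, the whole run takes $N(\log N)^{O(1)}$ arithmetic operations.

## 3 An illustrative example

Consider maximizing $V(w)=w_1w_2\cdots w_k$ from $w_1=\dots=w_k=s_0$, where $s_0>0$ is small. Gradient ascent in continuous time follows $\dot s=s^{k-1}$. It needs time at least $s_0(2s_0)^{1-k}$ merely to double the weights.

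A Monte Carlo search with fine resolution accepts a Gaussian move exactly when the move is positive. Each weight gains $\sigma/\sqrt{2\pi}$ per proposal on average, and reaches 1 after $O(1/\sigma)$ proposals, whatever the value of $k$. For small $\sigma$, the weights remain nearly equal on the way.

Near the origin, the correlation of a hidden unit with $\chi$ is approximately a multiple of such a product. For large $|S|$, this approximation fails while the correlation is still exponentially small. Theorem 7.1 shows that the signs of the partial derivatives nevertheless persist, as long as the relevant weights stay nearly equal in size and below $B$, and the other weights stay small. The Monte Carlo moves maintain these conditions by themselves.

## 4 Comparison with other algorithms

Theorem 7.4 considers back-propagation on the $n$-parity problem, from the starting point of step (a) and with exact gradients. Suppose that its learning rates for the mean energy $U/N$ are at most $N$, and that the energy never exceeds its initial value. Then, for large $n$, we still have $U\ge N/5$ after $N^4$ iterations. With $M=n^6$, ASAMC reaches $U<e^{-n}$ in $O(n^{11})$ iterations with probability tending to one.

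We make no such claim for BFGS or for sign-based methods such as that of Riedmiller and Braun (1993). The benefit of ignoring gradient magnitudes is known. Kou et al. (2024) use it for sparse parities, and Whitelam et al. (2022) observe numerically that Monte Carlo training can proceed when gradients vanish.

Our results also apply to pure descent, which has resolution 0. They apply to simulated annealing with the same proposals and all temperatures at most $Na_0^2/n$, since it violates (A$_2$) with probability at most $e^{-n}$ per iteration. Space annealing provides the resolution at any temperature.

High precision cannot be avoided. For the complete table, $U/N$ is a statistical query. An algorithm that receives it with an adversarial error of size $2^{-o(n)}$ needs $2^{\Omega(n)}$ evaluations for some $S$ (Blum et al. 1994; Kearns 1998). The $O(n)$ bits in (A$_2$) are therefore of the best possible order when $K=n$.

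## 5 Discussion and future work

The theorems are asymptotic, and neither the constants nor the exponents have been optimized. They do not cover the exact setting of Liang's experiment, which has 11 logistic hidden units, a common step size of order one, and additional spherical moves. Whether local moves can reach a perfect solution with $n+O(1)$ units in polynomially many iterations remains open.

Our proof uses only the ratchet supplied by space annealing. Along the path that we analyze, there is no barrier for the self-adjusting weights $\theta_t$ to overcome. With larger steps or larger initial weights, the search can leave the channel of Theorem 7.1. That is a natural setting in which to look for a separation between ASAMC and simulated annealing.

## 6 Conclusion

The plateau of the parity problem can be crossed by changing one weight at a time. With polynomial width, small initial weights and steps, and $O(n)$-bit energy comparisons, ASAMC learns the parity of any two or more of $n$ bits in polynomially many iterations. On the $n$-parity problem, this is exponentially fewer than back-propagation needs under the conditions of Sect. 4.

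## Appendix

Section 7.1 collects published results and preliminary identities. Section 7.2 describes the landscape, Sect. 7.3 analyzes the training procedure, and Sect. 7.4 treats back-propagation.

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that depend at most on $q$, and not on $C_0$. We write $u\pm v$ for a number within $v$ of $u$. All $o(1)$ terms are uniform in $S$ and in the acceptance rule.

### 7.1 Published results and preliminaries

Let $X_i$ be independent, and put $Z=\sum_i(X_i-\mathbb EX_i)$. We use two standard inequalities (Boucheron et al. 2013, Chap. 2).

- *Hoeffding.* If $|X_i|\le b_i$, then $P(Z\ge u)\le\exp\{-u^2/(2\sum_ib_i^2)\}$.
- *Bernstein.* If $\sum_i\mathbb E|X_i|^r\le r!\,vb^{r-2}/2$ for all integers $r\ge2$, then $P(|Z|\ge u)\le2\exp\{-u^2/(2v+2bu)\}$.

We also use formula 3.981.1 of Gradshteyn and Ryzhik (2007):

$$\tanh u=\int_0^\infty\sin(\xi u)\rho(\xi)\,d\xi,\qquad\rho(\xi)=\frac1{\sinh(\pi\xi/2)}=2\sum_{i\ge0}e^{-(2i+1)\pi\xi/2}. \tag{3}$$

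Termwise integration shows that the moments $\mu_r=\int_0^\infty\xi^r\rho\,d\xi$ satisfy

$$(r/5)^r\le\mu_r\le r!\qquad(r\ge3). \tag{4}$$

Let $A=S$ if $|S|$ is odd, and $A=S\cup\{0\}$ otherwise. Then $k=|A|$ is odd, $3\le k\le K+1$, and $\chi(z)=\prod_{j\in A}z_j$. Put $\varsigma=(-1)^{(k-1)/2}$.

For $w\in\mathbb R^{n+1}$, let $R(w)=\mathbb E[\chi(z)\tanh(w\cdot z)]$, where $z$ is a uniform pattern. Take $e$ uniform on $\{-1,1\}^{n+1}$ and substitute $z_j=e_0e_j$. Since $\tanh$ is odd, (3) gives

$$R(w)=\mathbb E\Big[\tanh(w\cdot e)\prod_{j\in A}e_j\Big]=\varsigma\,g(w), \tag{5}$$

where

$$g(w)=\int_0^\infty\Pi(\xi)\rho(\xi)\,d\xi,\qquad\Pi(\xi)=\prod_{j\in A}\sin(\xi w_j)\prod_{j\notin A}\cos(\xi w_j).$$

The function $g$ is odd in each $w_j$ with $j\in A$, and even in the other coordinates.

Let $\hat R(w)=N^{-1}\sum_ry_r\tanh(w\cdot z^{(r)})$, and set $p=0$ for the complete table.

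**Lemma 7.1** *Under* (A$_1$), *with probability $1-o(1)$, the function $\hat R-(1-2p)R$ and all its first partial derivatives are at most $3\sqrt{a_0}$ in absolute value on $[-1,1]^{n+1}$.*

*Proof* For the complete table the difference is zero. For a random sample, $\hat R$ and $\partial_j\hat R$ are averages of independent functions that are bounded by 1 and are 1-Lipschitz in the $\ell_1$ norm. Their means are $(1-2p)R$ and $(1-2p)\partial_jR$.

Take an $\ell_1$ net of radius $N^{-1/2}$ with at most $(4nN)^{n+1}$ points. At each point, each of the $n+2$ deviations exceeds $N^{-1/4}$ with probability at most $2e^{-\sqrt N/2}$. Since $N\ge a_0^{-2}\ge n^4$, the union bound is $o(1)$. The deviations are then at most $3N^{-1/4}\le3\sqrt{a_0}$ everywhere. □

The energy (2) equals $\sum_r\ell(y_rF(z^{(r)}))$, where $\ell(u)=(1+e^u)^{-2}$. We have $\ell'<0$, $\ell'(0)=-1/4$ and $|(\log|\ell'|)'|\le2$. Suppose that $y_rF(z^{(r)})=u\pm\kappa$ for all $r$, with $\kappa\le1/4$. Then $\ell'(y_rF(z^{(r)}))=\ell'(u)(1\pm3\kappa)$, and so

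$$\frac{\partial U}{\partial\alpha_i}=-N|\ell'(u)|\big(\hat R(\beta_i)\pm3\kappa\big),\qquad\frac{\partial U}{\partial\beta_{ij}}=-N|\ell'(u)|\,\alpha_i\big(\partial_j\hat R(\beta_i)\pm3\kappa\big). \tag{6}$$

### 7.2 A theorem on the landscape

For $w\in[0,\infty)^{n+1}$, write $s=\max_{j\in A}w_j$. Define the channel

$$\mathcal T=\{w\ge0:\ s\le B,\quad w_j\ge s-\eta\ \ (j\in A),\quad w_j\le\eta\ \ (j\notin A)\}.$$

Let $W(w)=\prod_{l\in A}\min\{1,nw_l\}$, and let $W_j(w)$ be this product with the factor $j$ omitted.

**Theorem 7.1** *There are absolute constants $B\in(0,1/2]$ and $c_1,C_1>0$ such that, for all $w\in\mathcal T$,*

$$g\ge e^{-C_1\Lambda}W,\qquad\partial_jg\ge e^{-C_1\Lambda}W_j\ \ (j\in A),\qquad\partial_jg\le-e^{-C_1\Lambda}w_jW\ \ (j\notin A).$$

*If also $s\ge B/2$, then $g(w)\ge c_1/\sqrt k$.*

*Proof* The constants in this proof are absolute.

*Case 1: $s\le1/(2n)$.* Write each sine as $x\cdot(\sin x)/x$. The three quantities take the forms

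$$g=\prod_{l\in A}w_l\int_0^\infty\xi^kQ\rho,\qquad\partial_jg=\prod_{l\in A\setminus\{j\}}w_l\int_0^\infty\xi^kQ\rho\quad(j\in A),$$

$$-\partial_jg=w_j\prod_{l\in A}w_l\int_0^\infty\xi^{k+2}Q\rho\quad(j\notin A).$$

In each formula, $Q$ is a product of $n+1$ factors $\cos x$ or $(\sin x)/x$, with $x=\xi w_l$. It suffices to show that $\int_0^\infty\xi^rQ\rho\ge n^ke^{-C\Lambda}$ for $r\in\{k,k+2\}$.

We have $|Q|\le1$ everywhere and $Q\ge2^{-n-1}$ on $[0,2n]$. By (3), $\xi^r\rho/\mu_r$ is a mixture of gamma densities with shape $r+1$ and rates at least $\pi/2$. Markov's inequality for $e^{\pi\xi/4}$ bounds its mass beyond $2n$ by $2^{r+1}e^{-\pi n/2}=o(2^{-n})$.

Hence $H=\int_0^{2n}\xi^rQ\rho\ge2^{-n-2}\mu_r$, and the full integral is at least $H/2$. By (4) and $(r/n)^r\ge e^{-n}$, we get $H\ge n^ke^{-Cn}$. On $[1,2]$ we have $Q\ge1/2$ and $\rho\ge1/12$, so also $H\ge1/24\ge n^ke^{-CK\log n}$. This proves Case 1.

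*Case 2: $1/(2n)<s\le B$.* Put $\varepsilon=2\times10^{-4}$, so that $\eta/s\le\varepsilon$ and $(n+1)\eta\le\varepsilon$. Let $\xi_1=3\pi/(4s)$. Every factor of $\Pi$ is non-negative on $[0,\xi_1]$. Set $I=\int_0^{\xi_1}\Pi\rho$.

*(i) A lower bound on $I$.* Suppose that $\pi/2-k^{-1/2}\le\xi s\le\pi/2$. By concavity,

$$\sin(\xi w_j)\ge\Big(1-\frac\eta s\Big)\Big(1-\frac1{2k}\Big)\quad(j\in A),\qquad\cos(\xi w_j)\ge1-\frac\eta s\quad(j\notin A).$$

On this interval, $\Pi\ge\frac12e^{-2\varepsilon/s}$ and $\rho\ge2e^{-\pi^2/(4s)}$. Therefore

$$I\ge\frac{e^{-2.5/s}}{s\sqrt k}. \tag{7}$$

Since $\sin x\ge0.3x$ on $[0,3\pi/4]$, integration over $[1,2]$ also gives $I\ge(8n)^{-k}/24$. Together these bounds give $I\ge e^{-C\Lambda}$.

*(ii) The oscillating tail.* For $j\in A$ we have $|\sin(\xi w_j)|\le|\sin(\xi s)|+\xi\eta$. Any product of $k-2$ or more of the sine factors is therefore bounded in absolute value by

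$$\bar\Pi(\xi)=\max\{|\sin(\xi s)|,1/2\}^{k-2}\,e^{2\varepsilon\xi}.$$

The first factor has period $\pi/s$, and its integral over a period is at most $C/(s\sqrt k)$. For small $B$, we have $\xi^2e^{2\varepsilon\xi}\rho\le e^{-1.5\xi}$ when $\xi\ge\xi_1$. Summing over periods and using (7),

$$T:=\int_{\xi_1}^\infty\xi^2\bar\Pi\rho\le\frac{Ce^{-3.5/s}}{s\sqrt k}\le Ce^{-1/B}I .$$

Fix $B$ so small that $T\le I/100$. Then $g\ge0.99I$, which gives both assertions about $g$.

*(iii) The location of the mass.* Let $\xi_0=\min\{k/6,1/s\}\ge1/2$. We have $x\cot x\ge0.64$ on $(0,1]$, and $\coth v\le1+1/v$ for $v>0$. For $0<\xi\le\xi_0$, it follows that

$$(\log\Pi\rho)'=\sum_{j\in A}w_j\cot(\xi w_j)-\sum_{j\notin A}w_j\tan(\xi w_j)-\frac\pi2\coth\frac{\pi\xi}2\ge\frac{0.64k-1}\xi-1.6>0 .$$

Thus $\Pi\rho$ increases on $[0,\xi_0]$, and

$$\int_{\xi_0/2}^{\xi_1}\Pi\rho\ge I/2. \tag{8}$$

*(iv) The coordinates outside $A$.* For $j\notin A$, use $\tan x\ge x$ on the main interval, then (8) and $\xi_0/2\ge1/4$:

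$$-\partial_jg\ge w_j\Big(\int_0^{\xi_1}\xi^2\Pi\rho-T\Big)\ge w_j\Big(\frac I{32}-\frac I{100}\Big)\ge\frac{w_jI}{50}. \tag{9}$$

*(v) The coordinates in $A$.* We show that the radial derivative is positive and that the individual derivatives are nearly equal. Since $\sum_lw_l\,\partial\Pi/\partial w_l=\xi\Pi'(\xi)$, integration by parts gives

$$\sum_{l=0}^nw_l\partial_lg=\int_0^\infty\omega\,\Pi\rho,\qquad\omega(\xi)=\frac{\pi\xi}2\coth\frac{\pi\xi}2-1 .$$

The ratio $\omega(\xi)/\xi$ increases from $0$ to $\pi/2$, and it exceeds $1/5$ at $\xi=1/4$. By (9), the terms with $l\notin A$ are non-positive. Hence (8) gives

$$\sum_{l\in A}w_l\partial_lg\ge\frac{\xi_0I}{20}-T\ge0.03\,\xi_0I. \tag{10}$$

For distinct $j,l\in A$, let $\Pi_{jl}$ be $\Pi$ with the factors $j$ and $l$ omitted. Then

$$\partial_jg-\partial_lg=\int_0^\infty\xi\sin\big(\xi(w_l-w_j)\big)\Pi_{jl}\,\rho .$$

On $[0,\xi_1]$, the bounds $\sin x\ge0.3x$ and $w_j,w_l\ge(1-\varepsilon)s$ give $\xi^2\Pi_{jl}\le12\Pi/s^2$. Consequently

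$$|\partial_jg-\partial_lg|\le\eta\,(12I/s^2+T)\le13\eta I/s^2 .$$

We also have $k\eta/s\le\varepsilon\min\{k,1/s\}\le6\varepsilon\xi_0$. Combining these estimates with (10),

$$\Big(\sum_{l\in A}w_l\Big)\partial_jg\ge0.03\,\xi_0I-\frac{13k\eta}sI\ge(0.03-78\varepsilon)\,\xi_0I\ge\frac I{200}.$$

Thus $\partial_jg\ge I/(200k)$. Since $I\ge e^{-C\Lambda}$ and $W,W_j\le1$, the proof is complete. □

### 7.3 Two theorems for the training procedure

**Theorem 7.2** *Let $2\le|S|\le K\le n$ and $M\le n^q$, and assume* (A$_1$) *and* (A$_2$). *Run the procedure of Sect. 2.2, either with the energy* (2) *and $a=a_0$, or with the hinge energy and $a=1/M$. Let $\mathrm{err}$ be the fraction of the $2^n$ patterns misclassified by $\boldsymbol x_{t_1}$. Then, for an absolute constant $c_2>0$,*

$$\mathbb E(\mathrm{err})\le e^{-c_2M/|S|}+o(1),\qquad P(\mathrm{err}>0)\le2^{|S|}e^{-c_2M/|S|}+o(1).$$

*Remark* The last step of the proof averages over random sign patterns. This device is related to the use of $\pm1$ initial weights by Abbe and Boix-Adserà (2022) and Abbe et al. (2025). Here the weights and their support are produced by the training itself.

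*Proof* Call $\alpha_i/a$ and the $\beta_{ij}$ with $j\in A$ the *relevant* coordinates of unit $i$. Call its other weights *irrelevant*.

By symmetry of the Gaussian, we may write the proposal at iteration $t\le t_1$ as follows. A coordinate $L_t$ is chosen, and its value $x$ is replaced by $x+\operatorname{sgn}(x)\sigma G_t$. The $L_t$ are uniform and the $G_t$ are standard normal. They are independent of each other, of the starting point and of the training set. Write $G^+$ and $G^-$ for the positive and negative parts of $G$.

*Step 1: a reference process.* Define the orientation of unit $i$ by

$$o_i=\varsigma\operatorname{sgn}(\alpha_i)\prod_{j\in A}\operatorname{sgn}(\beta_{ij}).$$

By (5), with absolute values taken coordinatewise,

$$\alpha_iR(\beta_i)=o_i\,|\alpha_i|\,g(|\beta_i|). \tag{11}$$

The reference process moves only the relevant coordinates. It accepts a proposal for unit $i$ exactly when $o_iG_t>0$. If $o_i=-1$, the relevant coordinates shrink until one of them changes sign, at a time $t_i^*$. From then on $o_i=1$, and they grow. Put $t_i^*=0$ if $o_i=1$ initially.

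Let $\mathcal G$ be the $\sigma$-algebra generated by all $(L_t,G_t)$, the initial absolute values and the initial orientations. It determines the absolute values in the reference process, the times $t_i^*$, and which coordinates change sign. Each initial orientation contains the independent factor $\operatorname{sgn}(\alpha_i)$. Given $\mathcal G$, the initial signs of the $\beta_{ij}$ with $j\in A$ are therefore independent and uniform. The same is then true of their signs $e_{ij}$ in the reference process at time $t_1$.

*Step 2: a good event.* Put

$$\epsilon=n^{-q-6},\qquad\zeta=\sigma\log n,\qquad\vartheta=n^{-3/2},\qquad\nu=\frac\sigma{d\sqrt{2\pi}}.$$

The following conditions are $\mathcal G$-measurable, and they hold together with probability $1-o(1)$.

(E$_1$) For all $t\le t_2$, $\epsilon\le|G_t|\le\log n$. Up to time $t_1$, every relevant coordinate of the reference process has absolute value at least $\sigma\epsilon$.

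(E$_2$) For every coordinate $L$ and all $0\le t<t'\le t_1$, the sums of $\sigma G_r^+$ and of $\sigma G_r^-$ over $\{t<r\le t':L_r=L\}$ both equal $\nu(t'-t)\pm\vartheta$.

(E$_3$) In each unit, the initial values $|\beta_{ij}|$, $j\in A$, have product at least $(\eta/4)^ke^{-3n}$, and at most $n^{3/4}$ of them are below $8\vartheta$. If $k>n^{3/4}$, at least one is below $\vartheta$.

For (E$_1$), use the Gaussian tail bound, the bounds on the initial and proposal densities, and $t_2\epsilon=O(1/n)$. For (E$_2$), Bernstein's inequality with $v=b=\sigma$ bounds each failure probability by $2e^{-n/4}$, and there are polynomially many cases.

For (E$_3$), the variables $-\log(4|\beta_{ij}|/\eta)$ are standard exponential, so their sum exceeds $3n$ with exponentially small probability. The number of values below $8\vartheta$ is binomial with mean $O(\sqrt n)$, and a Chernoff bound applies. The last requirement fails with probability $(1-4\vartheta/\eta)^k\le\exp(-n^{1/4})$.

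From now on, assume (E$_1$)–(E$_3$) and the conclusion of Lemma 7.1.

*Step 3: the path of the reference process.* Let $u_i\le\eta/4$ be the smallest initial absolute value of a relevant coordinate of unit $i$. Applying (E$_2$) to this coordinate gives

$$\nu t_i^*\le u_i+2\vartheta. \tag{12}$$

Up to time $t_i^*$, all relevant absolute values are at most $\eta/4$. By a later time $t$, each has grown by $\nu(t-t_i^*)\pm\vartheta$. Within a unit, they therefore always differ by at most $\eta/4+2\vartheta$. Since $\nu t_1\to2B/\sqrt{2\pi}$, they never exceed $0.9B$, and at time $t_1$ they lie in $[0.7B,0.9B]$.

We next show that

$$W(|\beta_i|)\ge e^{-C\Lambda}\qquad\text{for all }t\le t_1. \tag{13}$$

By (E$_1$), $W\ge(\sigma\epsilon)^k\ge e^{-Ck\log n}$. This suffices if $k\le n^{3/4}$.

If $k>n^{3/4}$, then $u_i\le\vartheta$. By (12) and (E$_2$), no relevant coordinate shrinks by more than $4\vartheta$. Those starting at $8\vartheta$ or above keep at least half their initial absolute value. Hence (E$_3$) gives

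$$W\ge(\sigma\epsilon)^{n^{3/4}}(n\eta/8)^ke^{-3n}\ge e^{-Cn}.$$

The two bounds together prove (13).

*Step 4: the algorithm follows the reference process.* We prove two statements by induction on $t\le t_1$. First, the relevant coordinates of the algorithm equal those of the reference process. Second, each irrelevant coordinate $L$ of unit $i$, with value $x(t)$, satisfies

$$|x(t)|\le\begin{cases}\eta/4+\sigma\displaystyle\sum_{r\le t,\ L_r=L}G_r^+,&t\le t_i^*,\\[3ex]\max\Big\{3\zeta,\ |x(t_i^*)|-\sigma\displaystyle\sum_{t_i^*<r\le t,\ L_r=L}G_r^-\Big\},&t>t_i^*.\end{cases} \tag{14}$$

The first line holds whatever decisions are made, because a move with $G_t<0$ leaves an absolute value of at most $\max\{|x|,\zeta\}$. By (12) and (E$_2$), both lines are at most $\eta/2+3\vartheta$.

Suppose that the statements hold before iteration $t$, and that the proposal concerns unit $i$. The proposed step has length at most $\zeta$. By Step 3, $|\beta_i|\in\mathcal T$ and $\sum_l|\alpha_l|\le aM$ along the whole proposed segment, which lies in the sample space.

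Theorem 7.1 and (13) give a number $D=e^{-C\Lambda}\le\sigma\epsilon/16$ such that, along this segment:

- $g(|\beta_i|)\ge D$ if the proposal changes $\alpha_i$;
- $\partial_jg(|\beta_i|)\ge D$ if it changes a relevant $\beta_{ij}$;
- $\partial_jg(|\beta_i|)\le-D$ if it changes an irrelevant $\beta_{ij}$ whose current absolute value is at least $2\zeta$.

In the second case the segment may cross zero. This causes no difficulty, since $W_j$ does not involve $\beta_{ij}$ and $\partial_jg$ is even in that coordinate.

Choose $C_0$ so large that $a_0\le D^4$. For the energy (2), apply (6) with $u=0$ and $\kappa=a_0M$. Together with Lemma 7.1, the error in the parentheses of (6) is at most $3\sqrt{a_0}+3a_0M\le D/4$. The main term has absolute value at least $(1-2p)D\ge D/2$. For the hinge energy, $|F|\le1$ gives $U=N(1-\sum_l\alpha_l\hat R(\beta_l))$ exactly, so only the error from Lemma 7.1 occurs.

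In all three cases, $U$ therefore changes in the direction opposite to (11). The step has length at least $\sigma\epsilon$, and the current $|\alpha_i|$ is at least $a\sigma\epsilon$. The change in $U$ thus has absolute value at least

$$Na(\sigma\epsilon)^2D/16>Na_0^2\ge\delta .$$

By (A$_2$), a proposal for a relevant coordinate is accepted exactly when $o_iG_t>0$. This is the rule of the reference process.

After time $t_i^*$, a proposal for an irrelevant coordinate with $|x|\ge2\zeta$ is accepted exactly when $G_t<0$. If $|x|<2\zeta$, the next absolute value is below $3\zeta$ under either decision. This preserves (14) and completes the induction. By (E$_2$), all irrelevant coordinates are at most $3\zeta$ in absolute value at time $t_1$.

*Step 5: averaging over signs.* Let $w_{ij}$ be the absolute value of $\beta_{ij}$ in the reference process at time $t_1$ for $j\in A$, and let $w_{ij}=0$ otherwise. All orientations now equal 1, so $\operatorname{sgn}(\alpha_i)=\varsigma\prod_{j\in A}e_{ij}$. Define

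$$Y_i(z)=\varsigma\Big(\prod_{j\in A}e_{ij}z_j\Big)\tanh\Big(\sum_{j\in A}w_{ij}e_{ij}z_j\Big).$$

At time $t_1$,

$$\chi(z)F(z)=\sum_i|\alpha_i|\,\big(Y_i(z)\pm3(n+1)\zeta\big).$$

Fix $z$ and condition on $\mathcal G$. The $Y_i(z)$ are independent and bounded by 1. By (5) and Theorem 7.1, their means are $g(w_i)\ge c_1/\sqrt k$. The reference values $|\alpha_i|$ are fixed numbers in $[0.7aB,0.9aB]$.

Since $3(n+1)\zeta\le c_1/(2\sqrt k)$, misclassification of $z$ requires

$$\sum_i|\alpha_i|\big(Y_i(z)-g(w_i)\big)\le-\frac{c_1}{2\sqrt k}\sum_i|\alpha_i| .$$

By Hoeffding's inequality, this event has conditional probability at most $\exp\{-c_1^2M/(16k)\}$. It depends on $z$ only through the bits in $S$, and $k\le2|S|$. Averaging over $z$ gives the first assertion, and a union bound gives the second. □

**Theorem 7.3** *Let $|S|\ge2$, $K=n$ and $n^6\le M\le n^q$. Run the procedure of Sect. 2.2 on the complete table, with the energy* (2), *$a=a_0$, and an acceptance rule satisfying* (A$_2$). *With probability $1-o(1)$, there is a $t\le t_2$ with $U(\boldsymbol x_t)<e^{-n}$.*

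*Proof* Keep the notation and the good event of the preceding proof. Extend the reference process beyond $t_1$ as follows. Whenever $\alpha_i$ is chosen, add $\sigma'G_t^+$ to its absolute value. Denote this absolute value by $b_i(t)$, and put

$$m_t=\sum_ib_i(t)\,g(w_i).$$

Both quantities are $\mathcal G$-measurable.

There are $d$ iterations in step (c), so a given weight is chosen $r$ or more times with probability at most $1/r!$. With probability $1-o(1)$, no weight is chosen more than $\log^2n$ times. Then

$$b_i(t)\le\bar b:=2\sigma'\log^3n .$$

The sum of $G_t^+$ over the output proposals in step (c) has mean $M/\sqrt{2\pi}$ and variance at most $M$. With probability $1-o(1)$ it exceeds $M/3$, and then

$$m_{t_2}\ge\frac{c_1n^{7/4}}{3\sqrt k}>n .$$

Apply Hoeffding's inequality conditionally on $\mathcal G$. Outside an event of probability at most $2^{n+1}(d+1)e^{-2n}$, we have, for all $z$ and all $t_1\le t\le t_2$,

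$$\Big|\sum_ib_i(t)Y_i(z)-m_t\Big|\le2\bar b\sqrt{nM}=O(n^{-3/4}\log^3n).$$

Whatever decisions the algorithm makes in step (c), each $\beta_{ij}$ remains within $4\zeta\log^2n$ of $e_{ij}w_{ij}$ for $j\in A$, and of $0$ otherwise. While the output weights agree with the reference process, these deviations change $F$ by at most

$$4M\bar b(n+1)\zeta\log^2n=O(n^{-5/4}\log^6n).$$

Suppose that the output weights agree with the reference process at time $t$. At the current point, and along the segment of the next proposal if it concerns an output weight, we then have

$$\chi(z)F(z)=m_t\pm n^{-2/3}\qquad\text{for all }z. \tag{15}$$

Moreover, $\operatorname{sgn}(\alpha_i)R(\beta_i)\ge g(w_i)-4(n+1)\zeta\log^2n$, where the sign is that at time $t_1$. If $m_t\le n$, then (6) gives

$$-\operatorname{sgn}(\alpha_i)\frac{\partial U}{\partial\alpha_i}\ge N|\ell'(m_t)|\frac{c_1}{2\sqrt k}\ge\frac{c_1Ne^{-2n}}{8\sqrt k}.$$

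The step has length at least $\sigma'\epsilon$. For $C_0\ge2$, the energy therefore changes by more than $Na_0^2$, and the proposal is accepted exactly when its Gaussian variable $G_{t+1}$ is positive.

By induction, the output weights follow the reference process until $m_t$ first exceeds $n$. This happens by time $t_2$. At that time, (15) gives $U\le2^ne^{-2(n-1)}<e^{-n}$. □

### 7.4 A theorem for back-propagation

Put $\Gamma=(k\eta)^k$. Since $\log(1/\Gamma)\le C\Lambda$, we may take $C_0$ so large that $a_0M\le\sqrt\Gamma$. The next theorem then covers the starting point of step (a) with $a=a_0$. It also covers output weights that start at zero.

**Theorem 7.4** *Consider the energy* (2) *on the complete table, with $|S|\ge2$. Start from a point with $|\beta_{ij}|\le\eta/4$ and $\sum_i|\alpha_i|\le\sqrt\Gamma$. Run gradient descent on $U/N$, where each weight at each iteration may have its own learning rate in $[0,\lambda]$. If the energy never exceeds its initial value, then*

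$$U(\boldsymbol x_t)\ge N/5\qquad\text{for all }t\le\frac\eta{8M\lambda\sqrt\Gamma}.$$

*For $|S|=n$, $M\le n^q$ and $\lambda\le N$, this range includes all $t\le N^4$.*

*Proof* Write $\bar U=U/N$, and define

$$\mathcal R=\Big\{|\beta_{ij}|\le\eta,\ \sum_i|\alpha_i|\le\tfrac12\Big\},\qquad\mathcal R'=\Big\{|\beta_{ij}|\le\tfrac\eta2,\ \sum_i|\alpha_i|\le\tfrac14\Big\}.$$

On $\mathcal R$, (4) and (5) give $|R(\beta_i)|\le\mu_k\eta^k\le\Gamma$. The function $\ell$ is convex on $[-1/2,1/2]$, so

$$\bar U\ge\frac14-\frac14\sum_i\alpha_iR(\beta_i)\ge\frac14-\frac\Gamma8\qquad\text{on }\mathcal R. \tag{16}$$

We have $|\ell'|\le8/27$ and $|\ell''|\le16/27$. Taylor's formula therefore gives $\bar U(\boldsymbol x_0)\le1/4+\Gamma$. Also, the second derivative of $\bar U$ in any one weight is at most 1 in absolute value on $\mathcal R$.

Let $\boldsymbol x\in\mathcal R'$ satisfy $\bar U(\boldsymbol x)\le\bar U(\boldsymbol x_0)$, and let $\partial$ denote the derivative in one weight. Since $\sqrt\Gamma\le\eta/2$, moving that weight downhill by $\sqrt\Gamma$ gives a point of $\mathcal R$. By (16),

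$$\frac14-\frac\Gamma8\le\frac14+\Gamma-\sqrt\Gamma\,|\partial\bar U(\boldsymbol x)|+\frac\Gamma2 .$$

Hence $|\partial\bar U(\boldsymbol x)|\le2\sqrt\Gamma$.

By induction, each weight moves a total of at most $2\lambda t\sqrt\Gamma\le\eta/(4M)$ over the stated range of $t$, and the iterates remain in $\mathcal R'$. The first assertion follows from (16). For $|S|=n$, we have $\Gamma^{-1/2}\ge5000^{n/2}\ge N^6$, which gives the second. □

## References

Abbe, E., & Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. In *Advances in neural information processing systems* (Vol. 35).

Abbe, E., & Sandon, C. (2018). Provable limitations of deep learning. arXiv:1812.06369.

Abbe, E., & Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

Abbe, E., Kamath, P., Malach, E., Sandon, C., & Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. In *Advances in neural information processing systems* (Vol. 34).

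Abbe, E., Cornacchia, E., Hązła, J., & Kougang-Yombi, D. (2025). Learning high-degree parities: the crucial role of the initialization. In *International conference on learning representations*.

Barak, B., Edelman, B. L., Goel, S., Kakade, S., Malach, E., & Zhang, C. (2022). Hidden progress in deep learning: SGD learns parities near the computational limit. arXiv:2207.08799.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of the 26th ACM symposium on theory of computing* (pp. 253–262).

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford: Oxford University Press.

Daniely, A., & Malach, E. (2020). Learning parities with neural networks. arXiv:2002.07400.

Gradshteyn, I. S., & Ryzhik, I. M. (2007). *Table of integrals, series, and products* (7th ed.). Amsterdam: Academic Press.

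Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Kou, Y., Chen, Z., Gu, Q., & Kakade, S. M. (2024). Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. In *Advances in neural information processing systems* (Vol. 37).

Liang, F. (2007). Annealing stochastic approximation Monte Carlo algorithm for neural network training. *Machine Learning*, *68*, 201–233.

Riedmiller, M., & Braun, H. (1993). A direct adaptive method for faster backpropagation learning: the RPROP algorithm. In *IEEE international conference on neural networks* (pp. 586–591).

Rumelhart, D. E., Hinton, G. E., & Williams, R. J. (1986). Learning internal representations by error propagation. In *Parallel distributed processing* (Vol. 1, pp. 318–362). Cambridge: MIT Press.

Shalev-Shwartz, S., Shamir, O., & Shammah, S. (2017). Failures of gradient-based deep learning. arXiv:1703.07950.

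Shoshani, I., & Shamir, O. (2025). Hardness of learning fixed parities with neural networks. arXiv:2501.00817.

Tesauro, G., & Janssens, B. (1988). Scaling relationships in back-propagation learning. *Complex Systems*, *2*, 39–44.

Whitelam, S., Selin, V., Benlolo, I., Casert, C., & Tamblyn, I. (2022). Training neural networks using Metropolis Monte Carlo and an adaptive variant. *Machine Learning: Science and Technology*, *3*, 045026.
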